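\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\begin{frontmatter}

\title{Refresh-Extrapolate Estimates of Classifier Bias and Variance from One Data Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The refresh-extrapolate method uses one data set to estimate how a learner would behave on many independent training sets. For stable classifiers trained on a fixed fraction of $n$ examples, however close to one, it recovers the whole distribution of per-example error probabilities with error $O(1/\sqrt{\ln n})$, and this rate is optimal. It also gives consistent estimates at the full training size for nearest neighbor classifiers and, under a margin condition, for high-dimensional logistic regression.
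\end{abstract}

\end{frontmatter}

\section{Introduction}
A learner returns different classifiers on different training sets. For an example $z=(x,y)$, let $p_m(z)$ be the probability that the classifier trained on $m$ random examples misclassifies $z$. We call the distribution of $p_m(z)$, over random $z$, the \emph{profile} of the learner. The profile separates systematic errors from errors due to chance. Hansen and Salamon \cite{hansen} use a distribution of this kind to analyze ensembles, and Jiang et al.\ \cite{jiang} use $1-p_m(z)$ to rank examples by difficulty. For background on bias and variance, see Geman et al.\ \cite{geman}.

In binary classification, the profile determines the quantities that bias-variance studies report. The variance of Kohavi and Wolpert \cite{kohavi} is the mean of $p_m(1-p_m)$. The zero-one variance of Domingos \cite{domingos} is the mean of $\min(p_m,1-p_m)$. Apart from ties, the probability that $p_m>1/2$ is the error rate of Breiman's aggregated classifier \cite{breiman}, which measures bias together with noise. The error rate of a vote among $k$ independently trained classifiers is the mean of a degree-$k$ polynomial in $p_m$. All of these quantities refer to independent training sets. The problem is to estimate them from one data set of $n$ examples, with $m$ close or equal to $n$.

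One earlier approach splits the data into disjoint training sets \cite{yang}. This gives unbiased estimates of the first $\lfloor n/m\rfloor$ moments of the profile, so it gives only the mean when $m>n/2$. Another approach treats subsamples or bootstrap samples as if they were independent \cite{kohavi,domingos}. This is inconsistent. For the 1-nearest neighbor classifier with fair-coin labels, $p_m(z)=1/2$ for every $z$. But a bootstrap sample keeps the nearest neighbor with probability at least $1-1/e$, so the bootstrap error probability is always above $0.63$ or below $0.37$. Standard resampling also fails for linear models with dimension proportional to $n$ \cite{elkaroui,clarte}. Estimators designed for that regime rely on a model of the data \cite{elkaroui,bellec}, and higher-order jackknife corrections \cite{efron,peng} address only the variance of a statistic. We know of no earlier general method that estimates the profile, or the zero-one variance, consistently when $m>n/2$.

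The obstacle is that moment $k$ of the profile involves $km$ examples, and we have few more than $m$. Refresh-extrapolate withholds a small pool of examples and uses it to change the training set gradually. It measures how the errors decorrelate at several slow rates of change. Then it combines the measurements, with signed weights, to cancel the effect of the overlap.

For example, to estimate the probability that three independently trained classifiers all misclassify a random example:
\begin{enumerate}
\item Train on a set $S_1$ of $m$ examples.
\item Keep each example of $S_1$ with probability $\rho$, and replace it from the pool otherwise. Train on the result, $S_2$. Repeat this step on $S_2$ to get $S_3$.
\item Measure how often all three classifiers err. Let $G(\rho)$ be the expectation of this rate.
\item Do this for several $\rho$ near one, and extrapolate to $G(0)$.
\end{enumerate}
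Suppose labels are fair coins, and the classifier copies the label from one position in the training set, chosen according to $x$. Then $G(\rho)=(1+\rho)^2/8$. A pool of $m/10$ examples limits us to about $\rho\geq0.95$, where $G$ exceeds $0.47$, far from $G(0)=1/8$. Still, three values of this quadratic determine $G(0)$.

In general, $G$ has degree of order $m$, which is too high for exact interpolation from noisy values. However, we show that $|G|\leq1$ on the complex unit disk, for every learner and any number of training sets. This makes $O(\ln n)$ values of $\rho$ sufficient.

Suppose that replacing one training example changes the predictions on a set of inputs whose probability has root mean square at most $\beta$. Let $\gamma=m\beta^2$. If $m/n$ is a constant in $[1/2,1)$ and $8(\ln n)/n\leq\gamma\leq1/2$, then we prove that the minimax error for the profile, in Wasserstein distance, is
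\begin{equation}
\Theta\left(\frac{1}{\sqrt{\ln(1/\gamma)}}\right).
\end{equation}
The same holds for the zero-one variance. So uniformly consistent estimation is possible exactly when $\beta=o(n^{-1/2})$, and a polynomially smaller $\beta$ gives error $O(1/\sqrt{\ln n})$. At the full size $m=n$, we obtain error
\begin{equation}
O\left((\ln n)^{-1/3}\right)
\end{equation}
for nearest neighbor classifiers. We obtain $O((\ln n)^{-1/5})$ for regularized logistic regression in dimension proportional to $n$, given sub-Gaussian inputs and a margin condition.

Several of our tools come from other settings. Writing a product along a random walk as a product of operators is standard for expander walks \cite{aks}. The extrapolation weights are classical in the recovery of bounded analytic functions \cite{osipenko}, and Moitra and Saks \cite{moitra} use such functions for population recovery. Bax, Weng, and Tian \cite{bax} validate nearest neighbor classifiers with signed sums over $O(\ln n)$ withheld subsets, accepting exponential growth in total weight in return for exponential decay in bias. We make the same kind of trade. Recovery of a distribution from its moments follows Tian, Kong, and Valiant \cite{tian}, and the lower bound uses the moment-matching method of \cite{lepski,cai}.

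Section \ref{method} defines refresh-extrapolate and bounds its bias for all learners. Section \ref{upper} derives profile estimates for stable learners. Section \ref{lower} proves the matching lower bound. Section \ref{computation} describes the computation, and Section \ref{conclusion} lists some open questions.

\section{Refresh-Extrapolate} \label{method}
The data are $n$ examples drawn i.i.d.\ from an unknown distribution $D$. Fix a training size $m\leq n-2$. Let $s=n-m$ be the number of spare examples, and let $\epsilon=s/n$. A training set is a sequence $S$ of $m$ examples, and we call its positions \emph{slots}.

Describe the learner by a measurable score $u(S,z)\in[0,1]^d$, with coordinates $u_1,\ldots,u_d$. The main case is $d=1$, with $u(S,z)$ the indicator that the classifier trained on $S$ misclassifies $z$. For more than two classes, $u$ can list indicators of the predicted class and of the true class. The learner is deterministic, and it may depend on the order of $S$.

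Write $\E_z$ for expectation over an independent example $z\sim D$, with everything else held fixed. Let
\begin{equation}
p_m(z)=\E_{S\sim D^m}\,u(S,z),
\end{equation}
and let the profile $\nu_m$ be the distribution of $p_m(z)$. For a sequence of coordinates $a=(a_1,\ldots,a_j)$, the corresponding moment of order $j$ is
\begin{equation}
\mu_a=\E_z\prod_{l=1}^j p_{m,a_l}(z).
\end{equation}

An \emph{ideal walk} with retention rate $\rho\in[0,1]$ starts at $S_1\sim D^m$. To pass from $S_l$ to $S_{l+1}$, each slot independently keeps its example with probability $\rho$ and otherwise receives a fresh example from $D$. Each $S_l$ has distribution $D^m$, and the histories of different slots are independent. Define
\begin{equation}
Y_a(\rho)=\E_z\prod_{l=1}^j u_{a_l}(S_l,z),\qquad G_a(\rho)=\E\,Y_a(\rho).
\end{equation}
The training sets are independent when $\rho=0$, so $G_a(0)=\mu_a$.

\begin{thm} \label{general}
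Let $\rho_1,\ldots,\rho_r\in(0,1)$ be distinct, and let
\begin{equation}
w_i=(1-\rho_i^2)\prod_{l\neq i}\frac{\rho_l(1-\rho_i\rho_l)}{\rho_l-\rho_i}. \label{weights}
\end{equation}
For every score, every $D$, and every sequence $a$,
\begin{equation}
\left|\mu_a-\sum_{i=1}^r w_iG_a(\rho_i)\right|\leq\prod_{i=1}^r\rho_i.
\end{equation}
\end{thm}

\begin{proof}
Work in the complex Hilbert space $L^2(D^m)$. Let $P_i$ be the orthogonal projection that averages over slot $i$. For complex $\zeta$, let
\begin{equation}
T_\zeta=\prod_{i=1}^m\bigl(P_i+\zeta(I-P_i)\bigr).
\end{equation}
Factor $i$ is the identity on the range of $P_i$ and multiplies its orthogonal complement by $\zeta$. So $\|T_\zeta\|\leq1$ for $|\zeta|\leq1$. For $\rho\in[0,1]$, factor $i$ equals $\rho I+(1-\rho)P_i$, so $T_\rho$ is the transition operator of the ideal walk.

Let $U_{l,z}$ be multiplication by $u_{a_l}(\cdot,z)$. It also has norm at most one. By the Markov property,
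\begin{equation}
G_a(\rho)=\E_z\left\langle U_{1,z}T_\rho U_{2,z}T_\rho\cdots T_\rho U_{j,z}\mathbf 1,\ \mathbf 1\right\rangle.
\end{equation}
The right side is a polynomial in $\rho$. Use it to define $G_a(\zeta)$. The norm bounds give $|G_a(\zeta)|\leq1$ for $|\zeta|\leq1$.

Now let
\begin{equation}
B(\zeta)=\prod_{i=1}^r\frac{\rho_i-\zeta}{1-\rho_i\zeta}.
\end{equation}
Then $|B|=1$ on the unit circle, $B(0)=\prod_i\rho_i$, and
\begin{equation}
B'(\rho_i)=-\frac{1}{1-\rho_i^2}\prod_{l\neq i}\frac{\rho_l-\rho_i}{1-\rho_i\rho_l}.
\end{equation}
So $G_a(\zeta)B(0)/(\zeta B(\zeta))$ has residue $G_a(0)$ at zero and residue $-w_iG_a(\rho_i)$ at $\rho_i$. It has no other poles in the disk. Therefore
\begin{equation}
G_a(0)-\sum_{i=1}^r w_iG_a(\rho_i)=\frac{1}{2\pi\mathrm i}\oint_{|\zeta|=1}\frac{G_a(\zeta)B(0)}{\zeta B(\zeta)}\,d\zeta,
\end{equation}
and the right side has absolute value at most $B(0)$.
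\end{proof}

The bound does not depend on $m$ or on the order of the moment. The next lemma shows that the retention rates can all be close to one, with total weight depending only on $r$.

\begin{lem} \label{nodes}
Let $0<h\leq1/4$ and $\rho_i=1-h(1+i/r)$ for $1\leq i\leq r$. Then
\begin{equation}
\prod_{i=1}^r\rho_i\leq e^{-rh}\qquad\hbox{and}\qquad\sum_{i=1}^r|w_i|\leq22^r.
\end{equation}
\end{lem}

\begin{proof}
Each $\rho_i$ is in $[1-2h,1-h]$, which gives the first bound. Also, $1-\rho_i\rho_l\leq4h$ and $|\rho_l-\rho_i|=h|l-i|/r$. So
\begin{equation}
\sum_{i=1}^r|w_i|\leq\sum_{i=1}^r\frac{(4r)^{r-1}}{(i-1)!\,(r-i)!}=\frac{(8r)^{r-1}}{(r-1)!}=8^{r-1}\frac{r^r}{r!}\leq(8e)^r.
\end{equation}
Finally, $8e<22$.
\end{proof}

We now define the estimates, given positive integers $k$ and $r$. Divide the data into an initial training set of $m$ examples, a pool of $\lceil s/2\rceil$ examples, and a test set of $\lfloor s/2\rfloor$ examples. Set
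\begin{equation}
h=\frac{\epsilon}{8k},
\end{equation}
and take $\rho_1,\ldots,\rho_r$ from Lemma \ref{nodes}. For each $i$, run a walk $S_1,\ldots,S_k$ with retention rate $\rho_i$, taking replacements from the pool in order. Every walk starts over with the initial training set and the whole pool.

For a sequence $a$ of length $j\leq k$, let $\hat Y_{a,i}$ be the average over test examples $z$ of $\prod_{l=1}^j u_{a_l}(S_l,z)$ in walk $i$. If that walk runs out of pool examples, set $\hat Y_{a,i}=0$. The refresh-extrapolate estimate is
\begin{equation}
\hat\mu_a=\sum_{i=1}^r w_i\hat Y_{a,i}.
\end{equation}

For the analysis, extend the pool by an infinite sequence of independent examples. Each walk is then an ideal walk, independent of the test set. Let $\tilde Y_{a,i}$ be the resulting test average, so that $\E\tilde Y_{a,i}=G_a(\rho_i)$. The number of replacements in a walk is binomial, with mean at most $2hkm\leq s/4$. By the Chernoff bound, it exceeds $s/2$ with probability at most $(e/4)^{s/4}\leq e^{-s/12}$. Hence
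\begin{equation}
\E|\hat Y_{a,i}-\tilde Y_{a,i}|\leq e^{-s/12}. \label{overflow}
\end{equation}
The $r$ walks are dependent, but we combine them only through linearity and the triangle inequality.

\begin{cor} \label{bias}
Let $s\geq75$ and $r=\lfloor s/75\rfloor$. For every score, every $D$, and every moment of order at most $k$,
\begin{equation}
|\E\hat\mu_a-\mu_a|\leq2\exp\left(-\frac{s^2}{1200kn}\right).
\end{equation}
\end{cor}

\begin{proof}
By Theorem \ref{general}, Lemma \ref{nodes}, and Inequality \ref{overflow}, the bias is at most $e^{-rs/(8kn)}+22^re^{-s/12}$. Use $r\geq s/150$ in the first term. The second term is at most $e^{-s/24}$, because $(\ln22)/75\leq1/24$.
\end{proof}

So, in expectation, $m+O(\sqrt{km})$ examples can stand in for $k\leq m$ independent training sets of size $m$, to any fixed accuracy. This needs no assumption on the learner. To make a single estimate accurate, we must take $r$ smaller and control the fluctuations of $Y_a(\rho)$.

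\section{Profile Estimates for Stable Learners} \label{upper}
Call a score \emph{$\gamma$-self-averaging}, for $D$ and $m$, if
\begin{equation}
\Var Y_a(\rho)\leq j^4\gamma
\end{equation}
for all $\rho\in[0,1]$, all $j\geq1$, and all sequences $a$ of length $j$. Call it \emph{$\beta$-stable} if, for every slot $i$,
\begin{equation}
\E\left[\left(\E_z\|u(S,z)-u(S^{(i)},z)\|_\infty\right)^2\right]\leq\beta^2,
\end{equation}
where $S\sim D^m$ and $S^{(i)}$ is $S$ with slot $i$ redrawn. This is a mean-square form of hypothesis stability \cite{bousquet}.

We use the Efron-Stein inequality \cite{efron} in the following form. Let $Y$ be a square-integrable function of independent variables. For each $i$, let $Y^{(i)}$ be a function of all the variables except the $i$th, and possibly of additional independent randomness. Then $\Var Y\leq\sum_i\E(Y-Y^{(i)})^2$.

\begin{lem} \label{stable}
A $\beta$-stable score is $m\beta^2$-self-averaging.
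\end{lem}

\begin{proof}
The variable $Y=Y_a(\rho)$ is a function of the $m$ independent slot histories. Replace history $i$ by an independent copy, to get training sets $S_l^{(i)}$ and a value $Y^{(i)}$. Since all scores are in $[0,1]$,
\begin{equation}
|Y-Y^{(i)}|\leq\sum_{l=1}^j\E_z\|u(S_l,z)-u(S_l^{(i)},z)\|_\infty.
\end{equation}
Each pair $(S_l,S_l^{(i)})$ is distributed as $(S,S^{(i)})$. So $\E(Y-Y^{(i)})^2\leq j^2\beta^2$. Sum over $i$.
\end{proof}

For the rest of this section, the score is $\gamma$-self-averaging, with $\gamma+1/s<1$. Set
\begin{equation}
\Lambda=\ln\frac{1}{\gamma+1/s}\qquad\hbox{and}\qquad r=\lceil\Lambda/13\rceil.
\end{equation}

\begin{lem} \label{moments}
For every moment of order at most $k$,
\begin{equation}
\E|\hat\mu_a-\mu_a|\leq89k^2\exp\left(-\frac{\epsilon\Lambda}{104k}\right).
\end{equation}
\end{lem}

\begin{proof}
Given the ideal walk, $\tilde Y_{a,i}$ averages $\lfloor s/2\rfloor\geq s/3$ independent variables in $[0,1]$ with mean $Y_a(\rho_i)$. So $\Var\tilde Y_{a,i}\leq k^4\gamma+1/s$. Combine this with Inequality \ref{overflow} and $e^{-s/12}\leq2/\sqrt s$:
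\begin{equation}
\E|\hat Y_{a,i}-G_a(\rho_i)|\leq k^2\sqrt\gamma+\frac{3}{\sqrt s}\leq4k^2e^{-\Lambda/2}.
\end{equation}
Since $(\ln22)/13\leq1/4$, the total weight is at most $22^r\leq22e^{\Lambda/4}$. By Theorem \ref{general} and Lemma \ref{nodes},
\begin{equation}
\E|\hat\mu_a-\mu_a|\leq e^{-\epsilon\Lambda/(104k)}+88k^2e^{-\Lambda/4}.
\end{equation}
The second exponential is at most the first.
\end{proof}

Suppose $\epsilon$ and $k$ are fixed and $\gamma$ is polynomially small in $n$. Then Lemma \ref{moments} gives a polynomial rate. In particular, we can estimate at a polynomial rate the error of a vote among $k$ classifiers trained on disjoint sets of size $m$, even though $km$ exceeds $n$.

To compare distributions on $[0,1]^d$, use the Wasserstein distance
\begin{equation}
W(\nu,\nu')=\sup_\phi\left|\int\phi\,d\nu-\int\phi\,d\nu'\right|,
\end{equation}
where $\phi$ ranges over functions that are 1-Lipschitz for $\|\cdot\|_\infty$. Let $C_d$ denote constants that depend only on $d$.

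\begin{lem} \label{matching}
If all moments of $\nu$ and $\nu'$ of order at most $k$ differ by at most $\delta$, then
\begin{equation}
W(\nu,\nu')\leq C_d\left(\frac1k+(k+1)^d6^k\delta\right).
\end{equation}
\end{lem}

\begin{proof}
Let $\phi$ be 1-Lipschitz with $\phi(0)=0$. By Jackson's theorem in $d$ variables \cite{newman}, some polynomial $Q$ of total degree at most $k$ is within $C_d/k$ of $\phi$ on $[0,1]^d$. In particular, $|Q|\leq C_d$ there.

Expand $Q$ in products of Chebyshev polynomials shifted to $[0,1]$. There are at most $(k+1)^d$ terms, each of total degree at most $k$. By orthogonality, each coefficient has absolute value at most $2^d\sup|Q|$. The monomial coefficients of a shifted Chebyshev polynomial of degree $j$ alternate in sign, so their absolute values sum to its absolute value at $-1$. That is at most $(3+\sqrt8)^j\leq6^j$. So the absolute values of the monomial coefficients of $Q$ sum to at most $C_d(k+1)^d6^k$. Integrate $Q$ and $\phi-Q$ against $\nu-\nu'$.
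\end{proof}

Now set
\begin{equation}
k=\lfloor\sqrt{\epsilon\Lambda}/18\rfloor. \label{kdef}
\end{equation}
Compute one estimate $\hat\mu_a$ for each monomial of degree $1$ to $k$. Consider the distributions on the grid of spacing $20^{-k}$ in $[0,1]^d$. Let $\hat\nu$ be one that minimizes the largest absolute difference between its moments and these estimates. If $k=0$, let $\hat\nu$ be any distribution on $[0,1]^d$.

\begin{thm} \label{main}
For every $\gamma$-self-averaging score,
\begin{equation}
\E\,W(\hat\nu,\nu_m)\leq\frac{C_d}{\sqrt{\epsilon\Lambda}}.
\end{equation}
\end{thm}

\begin{proof}
If $k=0$, the bound follows from $W\leq1$. Otherwise, let $\eta=\max_a|\hat\mu_a-\mu_a|$. Since $\epsilon\Lambda\geq324k^2$ and $324/104>\ln20$, Lemma \ref{moments} gives
\begin{equation}
\E\eta\leq89k^2(k+1)^d20^{-k}.
\end{equation}
Rounding $\nu_m$ to the grid changes each moment by at most $k20^{-k}$. So the moments of $\hat\nu$ are within $\eta+k20^{-k}$ of the estimates, and within $2\eta+k20^{-k}$ of the moments of $\nu_m$. By Lemma \ref{matching},
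\begin{equation}
\E\,W(\hat\nu,\nu_m)\leq C_d\left(\frac1k+k^2(k+1)^{2d}\left(\frac{6}{20}\right)^k\right)\leq\frac{C_d}{k}.
\end{equation}
Finally, $k\geq\sqrt{\epsilon\Lambda}/36$.
\end{proof}

The function $\min(p,1-p)$ is 1-Lipschitz, so Theorem \ref{main} also bounds the error for the zero-one variance. For the error rate of the aggregated classifier, let $\phi_t$ rise linearly from zero at $1/2$ to one at $1/2+t$, and be constant on either side. Then
\begin{equation}
\left|\int\phi_t\,d\hat\nu-\nu_m\{p>1/2\}\right|\leq\frac{W(\hat\nu,\nu_m)}{t}+\nu_m\{1/2<p<1/2+t\}.
\end{equation}
So that estimate is consistent, with $t\to0$ slowly, as long as the profile does not accumulate mass just above $1/2$.

To reach the full training size, let the withheld fraction shrink slowly.

\begin{cor} \label{full}
Fix $d$ and positive constants $L$, $b$, and $\alpha$. Suppose that, for all $n/2\leq m<n$, the score is $Ln^{-b}$-self-averaging and
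\begin{equation}
\E_z\|p_m(z)-p_n(z)\|_\infty\leq L(1-m/n)^\alpha. \label{drift}
\end{equation}
Then, with $s=\lceil n(\ln n)^{-1/(2\alpha+1)}\rceil$,
\begin{equation}
\E\,W(\hat\nu,\nu_n)=O\left((\ln n)^{-\frac{\alpha}{2\alpha+1}}\right).
\end{equation}
\end{cor}

\begin{proof}
For large $n$, we have $m\geq n/2$, and $\Lambda$ is at least a constant times $\ln n$. Inequality \ref{drift} gives $W(\nu_m,\nu_n)\leq L\epsilon^\alpha$. Add the bound $O((\epsilon\ln n)^{-1/2})$ from Theorem \ref{main}.
\end{proof}

\begin{cor} \label{examples}
Let $u$ be the indicator of misclassification, with labels in $\{-1,1\}$.
\begin{enumerate}
\item Let the inputs have a density on $\R^q$, and let the classifier be the majority vote of the $\ell$ nearest neighbors in Euclidean distance. For fixed $q$ and fixed odd $\ell$, the full-size profile can be estimated with expected error $O((\ln n)^{-1/3})$, uniformly over $D$.
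\item Let the classifier be regularized logistic regression, with
\begin{equation}
\theta(S)=\arg\min_{\theta\in\R^q}\ \frac1n\sum_{(x,y)\in S}\ln\left(1+e^{-yx^T\theta}\right)+\frac\lambda2\|\theta\|^2,
\end{equation}
and count $yx^T\theta(S)\leq0$ as an error. Fix $\lambda>0$ and $\kappa>0$. Suppose that $q\leq\kappa n$, that $\E\exp((v^Tx)^2/\kappa^2)\leq2$ for all unit vectors $v$, and that
\begin{equation}
\Pr\{|x^T\theta(S)|\leq t\}\leq\kappa t \label{margin}
\end{equation}
for all $t>0$ and all training sizes from $n/2$ to $n$. (The probability is over $S$ and an independent $x$.) Then the full-size profile can be estimated with expected error $O((\ln n)^{-1/5})$.
\end{enumerate}
\end{cor}

\begin{proof}
\ref{verify} checks the conditions of Corollary \ref{full}. They hold with $b=\alpha=1$ in the first case, and with $b=1/5$ and $\alpha=1/3$ in the second.
\end{proof}

In the second case, the input coordinates may be dependent, and the labels need not follow a logistic model.

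\section{A Matching Lower Bound} \label{lower}
The rate in Theorem \ref{main} is slow, but no method can improve it. The next bound holds even for an estimator that knows the learner, has unlimited computation, and only needs the zero-one variance
\begin{equation}
V=\E_z\min\{p_m(z),1-p_m(z)\}.
\end{equation}

Let $E_K(f;A)$ be the least uniform error with which polynomials of degree at most $K$ approximate $f$ on $[-A,A]$. We use three classical facts, with absolute constants $c_1,c_2>0$ (see \cite{devore,lepski,cai}).
\begin{enumerate}
\item (Bernstein) $E_K(|\cdot|;A)\geq c_1A/K$.
\item (Jackson) If $f'$ is 1-Lipschitz, then $E_K(f;A)\leq c_2(A/K)^2$.
\item (Duality) For continuous $f$, there are two probability measures on $[-A,A]$ with equal moments up to order $K$ whose integrals of $f$ differ by $2E_K(f;A)$.
\end{enumerate}

\begin{thm} \label{lowerthm}
There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\geq n_0$, $n/2\leq m\leq n$, and $8(\ln n)/n\leq\gamma\leq1/2$. There are a binary classification learner and a family of distributions under which its error indicator is $\sqrt{\gamma/m}$-stable, such that every estimator $\hat V$ based on $n$ examples has
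\begin{equation}
\E|\hat V-V|\geq\frac{c}{\sqrt{\ln(1/\gamma)}}
\end{equation}
for some distribution in the family.
\end{thm}

\begin{proof}
Let $M_0$ be a large absolute constant. Set
\begin{equation}
M=\max\{M_0,\lceil4/\gamma\rceil\},\quad K=\lceil\log_2(4M)\rceil,\quad A=\sqrt{\frac{K}{8e}},\quad\tau=\sqrt{\frac Mm}.
\end{equation}
For large $n$, we have $M\leq n/\ln n\leq m$ and $\tau^2A^2\leq K/(4e\ln n)\leq1/4$.

\emph{The distributions and the learner.} An input is $x=(j,i,v)$, uniform on $\{1,\ldots,M\}\times\{1,\ldots,m\}\times[0,1)$. Call $j$ its cell. For a parameter $\theta\in[-A,A]^M$, the label $y\in\{-1,1\}$ has conditional mean $\tau\theta_j$.

Let $H_j$ be $\tau$ times the sum of the training labels in cell $j$, and let $b_j$ be $H_j$ clipped to $[-1,1]$. Let $v_i$ be the last coordinate of the training input in slot $i$. The classifier predicts $1$ at $(j,i,v)$ if and only if
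\begin{equation}
(v+v_i)\bmod1<\frac{1+b_j}{2}.
\end{equation}

Replace the example in one slot. The inputs whose second coordinate names that slot have probability $1/m$. For the other inputs, the left side is unchanged and uniformly distributed. The values $b_j$ change by at most $2\tau$ in total. So the predictions change with probability at most
\begin{equation}
\frac1m+\frac\tau M\leq\frac{2}{\sqrt{Mm}}\leq\sqrt{\frac\gamma m},
\end{equation}
which proves stability.

The mean of $b_j$ depends only on $\theta_j$. Call it $g(\theta_j)$. Since $v_i$ is uniform and independent of $b_j$, the classifier predicts $1$ at each input in cell $j$ with probability $(1+g(\theta_j))/2$. Therefore
\begin{equation}
V=\frac12-\frac{1}{2M}\sum_{j=1}^M|g(\theta_j)|. \label{vform}
\end{equation}

\emph{Polynomial approximation of $|g|$.} The function $g$ is odd by symmetry. It is nondecreasing, because $b_j$ is nondecreasing in the labels. Fix a cell and drop its index. Let $X_l$ be $\tau$ times the label in slot $l$ if that example is in the cell, and zero otherwise. Then $H=\sum_lX_l$, and
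\begin{equation}
g(t)=\E_0\left[b\prod_{l=1}^m(1+tX_l)\right], \label{gform}
\end{equation}
where $\E_t$ denotes expectation when the cell has parameter $t$. We have $\E_0X_l^2=1/m$, $\E_0H^2=1$, and $\E_0H^4\leq3+\tau^2\leq4$. So $\E_0|H|^3\leq2$. Also,
\begin{equation}
g'(0)=\E_0[bH]=\E_0\frac{H^2}{\max(1,|H|)}.
\end{equation}
By the Cauchy-Schwarz inequality,
\begin{equation}
1=(\E_0H^2)^2\leq g'(0)\,\E_0[H^2\max(1,|H|)]\leq3g'(0).
\end{equation}

Let $Z_l=X_l/(1+tX_l)$, for $|t|\leq A$. Under $\E_t$, these variables are independent, with mean zero and variance $\E_0[X_l^2/(1+tX_l)]\leq2/m$. Differentiate Equation \ref{gform} twice:
\begin{equation}
|g''(t)|=\Bigl|\E_t\Bigl[b\sum_{l\neq l'}Z_lZ_{l'}\Bigr]\Bigr|\leq\sqrt{2m(m-1)(2/m)^2}\leq3.
\end{equation}
Now $|g(t)|=g(|t|)=g'(0)|t|+R(t)$, where $R'(t)=\operatorname{sign}(t)(g'(|t|)-g'(0))$ is 3-Lipschitz. By the first two facts,
\begin{equation}
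\delta:=E_K(|g|;A)\geq\frac{c_1A}{3K}-\frac{3c_2A^2}{K^2}\geq\frac{c_3}{\sqrt K}
\end{equation}
for an absolute constant $c_3>0$, once $M_0$ is large enough.

\emph{Two priors.} Apply the third fact to $|g|$. For each of the two measures, form a prior by drawing $\theta_1,\ldots,\theta_M$ independently from it. By Equation \ref{vform}, the two prior means of $V$ differ by $\delta$, and each prior variance is at most $1/(16M)$. So $V$ is farther than $\delta/4$ from its prior mean with probability at most $1/(M\delta^2)$. This is at most $1/8$ for large $M_0$.

Next, compare the distributions of the $n$ observed examples under the two priors. The inputs have the same distribution. Given the inputs, different cells are independent. Suppose a cell has $N$ examples and parameter $t$. The likelihood of its labels, relative to fair coins, is
\begin{equation}
\prod_{l=1}^N(1+\tau ty_l)=\sum_{J\subseteq\{1,\ldots,N\}}(\tau t)^{|J|}\prod_{l\in J}y_l.
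\end{equation}
The products of labels are orthonormal under fair coins. After averaging over $t$, the terms with $|J|\leq K$ are the same for both priors. So the squared total variation distance for this cell is at most $\sum_{l>K}\binom Nl(\tau A)^{2l}$. Since $\E\binom Nl\leq(n/M)^l/l!$ and $n\leq2m$, its expectation is at most
\begin{equation}
\sum_{l>K}\frac{(2A^2)^l}{l!}\leq\sum_{l>K}\left(\frac{2eA^2}{l}\right)^l\leq\sum_{l>K}4^{-l}\leq4^{-K}.
\end{equation}
Take square roots and sum over cells. The two distributions of the data are within $M2^{-K}\leq1/4$ in total variation. So the two error probabilities of any test between the priors sum to at least $3/4$.

Consider the test that selects the prior whose mean of $V$ is nearer to $\hat V$. It is correct whenever $|\hat V-V|<\delta/4$ and $V$ is within $\delta/4$ of its prior mean. So $\Pr\{|\hat V-V|\geq\delta/4\}\geq1/4$ under one of the priors. Hence $\E|\hat V-V|\geq\delta/16$ for some $\theta$. Finally, $K=O(\ln(1/\gamma))$.
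\end{proof}

\begin{cor} \label{minimax}
Fix $\epsilon_0\in(0,1/2]$. Let $n$ be large, $n/2\leq m\leq(1-\epsilon_0)n$, and $8(\ln n)/n\leq\gamma\leq1/2$. Over binary classification learners and distributions with $\sqrt{\gamma/m}$-stable error indicators, the minimax expected error is
\begin{equation}
\Theta\left(\frac{1}{\sqrt{\ln(1/\gamma)}}\right),
\end{equation}
both for the profile in Wasserstein distance and for the zero-one variance. The constants depend only on $\epsilon_0$.
\end{cor}

\begin{proof}
For large $n$, we have $1/s\leq\gamma/4$, so $\Lambda\geq\frac12\ln(1/\gamma)$. Lemma \ref{stable} and Theorem \ref{main} give the upper bound for the profile. Theorem \ref{lowerthm} gives the lower bound for $V$. Any profile estimate yields an estimate of $V$ with no larger error, so both bounds apply to both problems.
\end{proof}

\section{Computation} \label{computation_section}
The method treats the learner as a black box. It trains on $rk$ sets, each consisting of $m$ different in-sample examples, and it evaluates each result on the test set. Since $\Lambda\leq\ln n$, estimating the profile takes $O((\ln n)^{3/2})$ training runs. Estimating a moment of fixed order takes $O(\ln n)$ runs. The weights in Equation \ref{weights} do not depend on the data, and they take $O(r^2)$ arithmetic operations.

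Finding $\hat\nu$ is a linear program. It has one variable for each of the $(20^k+1)^d$ grid points, one variable for the largest moment difference, and two constraints for each moment. For fixed $d$, its size is $\exp(O(\sqrt{\ln n}))=n^{o(1)}$.

The choices of $r$ and $k$ require an upper bound on $\gamma$. A crude one suffices, since any valid bound of the form $n^{-b}$ gives the same rate up to a constant factor. The constants in our proofs are large: Equation \ref{kdef} gives $k\geq1$ only when $\epsilon\Lambda\geq324$. So these choices establish rates, and they are not tuned for practical sample sizes.

\section{Conclusion} \label{conclusion}
For a stable learner, one data set suffices to estimate how errors would be distributed over independent training sets, even when there is no room in the data for two disjoint ones. For each fixed training fraction in $[1/2,1)$, refresh-extrapolate attains the minimax rate, and $\beta=o(n^{-1/2})$ is the exact stability threshold for uniform consistency. The estimates describe the population of test examples. They do not recover $p_m(z)$ at an individual $z$.

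At the full training size, we have proved consistency but have not determined the optimal rate. The exponent $\alpha/(2\alpha+1)$ in Corollary \ref{full} comes from the factor $\epsilon^{-1/2}$ in Theorem \ref{main}, and we do not know whether that factor is necessary. Our lower bound also uses a constructed learner, so particular learners may allow faster rates.

Theorem \ref{general} holds for any distinct retention rates, and Lemma \ref{nodes} simply spaces them evenly. Better spacing, or weights chosen numerically for a given noise level, may reduce the constants. It would also be useful to select $r$ from the data, and to find the best dependence on $d$ for problems with many classes.

\appendix

\section{Conditions for the Two Examples} \label{verify}

\subsection*{Nearest neighbors}
Distance ties have probability zero. Replacing a training example can change the prediction at $x$ only if the old or the new example is among the $\ell$ nearest neighbors of $x$ in its training set. We bound the probability of this set of inputs with Stone's cone argument \cite{stone}.

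Condition on the training input $x_i$. Cover $\R^q$ by $c_q$ cones with apex $x_i$, such that any two directions in one cone form an angle less than $\pi/3$. If $x$ and $x'$ are in the same cone and $0<\|x'-x_i\|\leq\|x-x_i\|$, then the law of cosines gives $\|x-x'\|<\|x-x_i\|$. So $x_i$ can be among the $\ell$ nearest neighbors of $x$ only if fewer than $\ell$ other training inputs are in that cone and within $\|x-x_i\|$ of its apex.

Let $Q$ be the probability of the set of such $x$ in one cone. If $Q>t$, then the part of the cone nearest the apex with probability exactly $t$ holds fewer than $\ell$ of the other $m-1$ inputs. So $Q$ is stochastically at most the $\ell$th smallest of $m-1$ independent uniform variables on $[0,1]$, and
\begin{equation}
\E Q^2\leq\frac{\ell(\ell+1)}{m(m+1)}\leq\frac{2\ell^2}{m^2}.
\end{equation}
Sum the $L^2$ norms over the cones and over the old and new examples. This gives $\beta\leq2\sqrt2\,c_q\ell/m$. By Lemma \ref{stable}, we may take $\gamma=8c_q^2\ell^2/m$.

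For Inequality \ref{drift}, compare training on $n$ examples with training on the first $m$ of them. The predictions agree unless one of the $\ell$ nearest neighbors is among the last $n-m$ examples. By exchangeability, that has probability at most $\ell(1-m/n)$.

\subsection*{Logistic regression}
Here $C$ denotes constants that depend only on $\kappa$ and $\lambda$. Write each example as $\xi=yx$. We use a leave-one-out expansion of the type in \cite{elkaroui13}.

Let $S$ be an i.i.d.\ sample of at most $n$ examples, and let $X$ be the matrix with rows $\xi_l^T$. For each unit vector $v$, we have $\E\exp(\|Xv\|^2/\kappa^2)\leq2^n$. A union bound over a $1/2$-net of the sphere, of size at most $5^q$, gives
\begin{equation}
\Pr\{\|X\|^2>4\kappa^2(t+n\ln2+q\ln5)\}\leq e^{-t}
\end{equation}
for the operator norm. So $\E\|X\|^6\leq Cn^3$.

Let $F$ be the objective for $S$, let $\theta=\theta(S)$, and let $H=\nabla^2F(\theta)\succeq\lambda I$. Add an independent example $\xi'$, and let $\theta+\Delta$ be the new minimizer. Then $\nabla F(\theta+\Delta)=\omega\xi'/n$ for some $\omega\in[0,1]$ that depends on $S$ and $\xi'$. Strong convexity gives $\|\Delta\|\leq\|\xi'\|/(\lambda n)$, so
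\begin{equation}
\E\|\Delta\|^4\leq C/n^2. \label{step}
\end{equation}

Let $\Delta_0=\omega H^{-1}\xi'/n$. The third derivative of the logistic loss is bounded by one, so
\begin{equation}
\nabla F(\theta+\Delta_0)=\frac{\omega\xi'}{n}+\frac{X^Te}{n},\qquad|e_l|\leq\left(\frac{\xi_l^TH^{-1}\xi'}{n}\right)^2.
\end{equation}
By strong convexity again, $\|\Delta-\Delta_0\|\leq\|X\|\,\|e\|/(\lambda n)$. Since $\xi'$ is independent of $S$,
\begin{equation}
\E\bigl[\|e\|^2\mid S\bigr]\leq\frac{C}{n^4}\sum_l\|\xi_l\|^4\leq\frac{C\|X\|^4}{n^3}.
\end{equation}
Hence $\E\|\Delta-\Delta_0\|^2\leq C/n^2$. Now let $v$ be any random vector with $\|v\|\leq1$ such that $(v,S)$ is independent of $\xi'$. Since $|v^T\Delta_0|\leq|v^TH^{-1}\xi'|/n$,
\begin{equation}
\E(v^T\Delta)^2\leq C/n^2. \label{direction}
\end{equation}
Taking $v$ in the direction of $\E[\Delta\mid S]$ gives
\begin{equation}
\E\bigl\|\E[\Delta\mid S]\bigr\|\leq C/n. \label{meanstep}
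\end{equation}

For $t\in(0,1]$, choose a smooth $\psi:\R\to[0,1]$ that equals one below $-t$ and zero above $t$, with $|\psi'|\leq C/t$ and $|\psi''|\leq C/t^2$. Use a superscript $\psi$ for quantities defined with the score $\psi(\xi^T\theta(S))$.

For a walk of length $j$, we have $Y^\psi=\Psi(\theta(S_1),\ldots,\theta(S_j))$, where
\begin{equation}
\Psi(\theta_1,\ldots,\theta_j)=\E_z\prod_{l=1}^j\psi(\xi^T\theta_l).
\end{equation}
Delete slot $i$ from all $j$ training sets. Let $Y^{(i)}$ be the value of $\Psi$ at the resulting minimizers, and let $g_l$ be its gradient there with respect to $\theta_l$. Then $\|g_l\|\leq C/t$, and $g_l$ depends only on the other slot histories. Let $\Delta_l$ be the change in minimizer $l$ when slot $i$ is restored. By Taylor's theorem,
\begin{equation}
|Y^\psi-Y^{(i)}|\leq\sum_{l=1}^j|g_l^T\Delta_l|+\frac{C}{t^2}\Bigl(\sum_{l=1}^j\|\Delta_l\|\Bigr)^2.
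\end{equation}
By Inequalities \ref{step} and \ref{direction}, the right side has $L^2$ norm at most $Cj^2/(t^2n)$. The Efron-Stein inequality gives $\Var Y^\psi\leq Cj^4/(t^4n)$. By Inequality \ref{margin}, the value $Y$ for the error indicator satisfies $\E(Y-Y^\psi)^2\leq\E|Y-Y^\psi|\leq j\kappa t$. Setting $t=n^{-1/5}$ gives
\begin{equation}
\Var Y\leq Cj^4n^{-1/5}.
\end{equation}

It remains to check Inequality \ref{drift}. Let $S$ have size $l<n$. Expand $\psi(\xi^T(\theta+\Delta))$ around $\xi^T\theta$, and average the linear term over $\xi'$ first. By Inequalities \ref{step} and \ref{meanstep},
\begin{equation}
\E_z|p^\psi_{l+1}(z)-p^\psi_l(z)|\leq\frac Ct\,\E\bigl\|\E[\Delta\mid S]\bigr\|+\frac{C}{t^2}\,\E\|\Delta\|^2\leq\frac{C}{t^2n}.
\end{equation}
Sum over $l$ from $m$ to $n-1$, and apply Inequality \ref{margin} at sizes $m$ and $n$:
\begin{equation}
\E_z|p_m(z)-p_n(z)|\leq\frac{C(1-m/n)}{t^2}+2\kappa t.
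\end{equation}
Setting $t=(1-m/n)^{1/3}$ gives Inequality \ref{drift} with $\alpha=1/3$.

\end{document}
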